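# Isolated Observations and the Kullback-Leibler Choice of Normal Kernel Estimators

Claude

*Autonomous unpublished manuscript*

ABSTRACT. The normal kernel density estimator is studied when its smoothing parameter is chosen by Kullback-Leibler cross-validation. For an arbitrary density on $R^d$ the estimator is strongly consistent in $L^1$ if and only if the variance is finite, and a necessary and sufficient tail condition is given for weak consistency. For a class of smooth densities on the line with all moments finite, including the normal and lognormal densities, the chosen parameter is asymptotically a constant times $(S_n/n)^{1/6}$, where $S_n$ is the sum of the squared nearest neighbour distances. Under a further regularity condition on the tails, the chosen and the loss-minimizing parameters have a non-degenerate joint limit law in which their sixth powers are negatively correlated, and the choice is not asymptotically optimal. For lognormal data the integrated squared error is of larger order than that of a histogram.

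*Key words:* cross-validation, kernel estimator, Kullback-Leibler loss, consistency, nearest neighbour distances, extreme spacings

## 1. Introduction

Let $X,X_1,X_2,\ldots$ be independent observations from a density $f$ on $R^d$. With $\varphi$ the standard normal density, put $\varphi_h(x)=h^{-d}\varphi(x/h)$ and $f_h=f*\varphi_h$. The normal kernel estimator, and its value at $X_i$ when $X_i$ is deleted, are

$$\hat f_h(x)=\frac1n\sum_{j=1}^n\varphi_h(x-X_j),\qquad \hat f_{h,i}=\frac1{n-1}\sum_{j\ne i}\varphi_h(X_i-X_j).$$

Habbema, Hermans & Van den Broek (1974) and Duin (1976) proposed to use a value $\hat h$ which minimizes

$$\hat L(h)=-\frac1n\sum_{i=1}^n\log\hat f_{h,i}.$$

The corresponding loss is

$$D(h)=\int f\log(f/\hat f_h)\,dx,$$

and $h_{opt}$ denotes a minimizer of $D$.

Rudemo (1982, Table 1) computed $\hat h$ and $h_{opt}$ for fifteen lognormal samples. He added a column giving the gap $\Delta$ between the two largest observations, and noticed that the large values of $\hat h$ came from the samples with a large $\Delta$. He also noticed that $\hat h$ and $h_{opt}$ varied in opposite directions. We ask by what law $\hat h$ depends on such gaps, and whether their influence dies out as $n$ grows.

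The answer is expressed in terms of

$$r_i=\min_{j\ne i}|X_i-X_j|,\qquad S_n=\sum_{i=1}^n r_i^2 .$$

In Section 2 we show that $S_n/n$ decides whether the method is consistent. This leads to necessary and sufficient conditions which require no regularity of $f$. In Section 3 we show, for a class of smooth densities on the line, that

$$\hat h\sim\Big(\frac{2S_n}{nJ}\Big)^{1/6},\qquad J=\int\frac{(f'')^2}{f}\,dx. \tag{1.1}$$

For regular tails the sum $S_n$ is dominated by the outermost gaps, as shown in Section 4. Their influence then does not die out. They supply all the first order randomness of $\hat h$, and the usual exponent $1/5$ is lost even for normal data.

It has long been known that the method is sensitive to tails. For kernels with compact support, Schuster & Gregory (1981) found inconsistency for exponential and heavier tails. Chow, Geman & Wu (1983) and Devroye & Györfi (1985, Ch. 6) proved consistency when $f$ also has compact support. Broniatowski, Deheuvels & Devroye (1989) showed for such kernels, under regularity assumptions, that consistency is equivalent to stability of the sample extremes. Marron (1985) and van Es (1991) gave finer results on intervals where $f$ is bounded away from zero.

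The closest earlier work is Hall (1987). He treated densities which follow power laws at infinity or at the ends of their support. He found that with a light-tailed kernel the extreme observations can dominate both $D$ and $\hat L$, and that cross-validation may then fail to minimize the loss asymptotically. The underlying mechanism is thus his. Theorem 1 below removes all assumptions on the form of $f$, and Theorems 2 and 3 treat densities, such as the normal and the lognormal, which lie outside his models.

We write $P$ for the distribution of $X$, $P_n$ for the empirical distribution, and $Pg$ and $P_ng$ for integrals. The letters $c$ and $C$ denote positive constants which may change from line to line.

## 2. Consistency for arbitrary densities

**Theorem 1.** *Let $f$ be any density on $R^d$ and put $e_n=\int|\hat f_{\hat h}-f|\,dx$.*

*(a) If $E|X|^2<\infty$, then $e_n\to0$ almost surely. If $E|X|^2=\infty$, then $\limsup e_n=2$ almost surely.*

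*(b) We have $e_n\to0$ in probability if and only if $x^2P(|X|>x)\to0$ as $x\to\infty$.*

We use Theorem 1 in Chapter 6 of Devroye & Györfi (1985). It states that if a data-dependent $h$ satisfies $h+1/(nh^d)\to0$ almost surely, or in probability, then $\int|\hat f_h-f|\to0$ in the same sense.

Conversely, let $\psi$ and $\psi_n$ be the characteristic functions of $P$ and $P_n$. Then

$$\int|\hat f_h-f|\,dx\ge|\psi_n(\omega)e^{-h^2|\omega|^2/2}-\psi(\omega)|. \tag{2.1}$$

Taking $\omega\neq0$ with $\psi(\omega)\ne0$, we see that consistency forces $h\to0$.

The observations are almost surely distinct, so $\hat L(h)\to\infty$ both as $h\to0$ and as $h\to\infty$. Put

$$V_i(h)=\frac{\sum_{j\ne i}h^{-2}|X_i-X_j|^2\varphi_h(X_i-X_j)}{\sum_{j\ne i}\varphi_h(X_i-X_j)},\qquad \bar V(h)=\frac1n\sum_{i=1}^nV_i(h).$$

The equation $\hat L'(\hat h)=0$ reads $\bar V(\hat h)=d$. Since $V_i(h)\ge r_i^2/h^2$, we get

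$$\hat h^2\ge S_n/(nd), \tag{2.2}$$

a bound also found in Leiva-Murillo & Artés-Rodríguez (2012). Note further that $h^2V_i(h)$ is non-decreasing in $h$, because its derivative with respect to $h^{-2}$ is minus half a variance.

**Lemma 1.** *For every density, $n\hat h^d\to\infty$ almost surely.*

*Proof.* We use a local Poisson approximation, as in Penrose & Yukich (2003). Let $(Y_j)$ be a Poisson process on $R^d$ with intensity $\lambda>0$, and put

$$Z=\sum_j\varphi(Y_j),\qquad v(\lambda)=E\sum_j|Y_j|^2\varphi(Y_j)/Z.$$

The function $m(y)=\lambda E(\varphi(y)+Z)^{-1}$ is strictly increasing in $|y|$. Mecke's formula gives $\int\varphi m=1$ and $v(\lambda)=\int|y|^2\varphi m$. If $m_0$ is the value of $m$ for $|y|^2=d$, then

$$v(\lambda)-d=\int(|y|^2-d)(m(y)-m_0)\varphi(y)\,dy>0. \tag{2.3}$$

Define $V_i^k$ like $V_i$, but use only the $k$ nearest neighbours of $X_i$ and truncate the result at $k$. Then $V_i^k\le V_i$. Let $\bar V^k$ be the average, and let $v_k$ be the corresponding modification of $v$. The functions $v_k$ are continuous and increase to $v$.

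Fix $t>0$ and take $h=tn^{-1/d}$. Given $X_1=x$, where $x$ is a Lebesgue point with $f(x)>0$, the $k$ smallest of the distances $|X_j-x|/h$ converge in law to those of a Poisson process with intensity $t^df(x)$. Hence $E\bar V^k\to Ev_k(t^df(X))$.

A point is among the $k$ nearest neighbours of at most $Ck$ other points (Devroye, Györfi & Lugosi, 1996, Cor. 11.1). Replacing one observation therefore changes $\bar V^k$ by at most $Ck^2/n$. By the bounded differences inequality and the Borel-Cantelli lemma, $\bar V^k-E\bar V^k\to0$ almost surely. Letting $k\to\infty$ we obtain

$$\liminf_n\bar V(tn^{-1/d})\ge Ev(t^df(X))\quad\text{a.s.}$$

The right member exceeds $d$ by (2.3), and it is lower semicontinuous in $t$. Its infimum over a compact interval $[t_0,M]\subset(0,\infty)$ thus exceeds $d$. As $h^2\bar V(h)$ is monotone, a finite grid of $t$-values shows that almost surely, for large $n$, $\bar V(tn^{-1/d})>d$ throughout this interval.

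For $t\le t_0$ we have $\bar V(tn^{-1/d})\ge t_0^{-2}\bar V^1(n^{-1/d})$, and $\bar V^1(n^{-1/d})$ has a positive limit. For small $t_0$ the equation $\bar V(h)=d$ therefore eventually has no root with $h\le Mn^{-1/d}$. Since $M$ is arbitrary, the lemma follows. □

**Lemma 2.** *Suppose that $E\log(1+|X|)<\infty$. With probability one, $\hat h\to0$ along every subsequence on which $S_n/n\to0$.*

*Proof.* We first compare the kernel estimator with a histogram. For $h\le1$, divide $R^d$ into cubes of side $h$, and let $N_i$ be the number of observations in the cube containing $X_i$. Treating $N_i=1$ and $N_i\ge2$ separately, we find

$$\hat f_{h,i}\ge c\,N_i(nh^d)^{-1}\exp(-r_i^2/2h^2).$$

With $g(x)=(1+|x|)^{-d-1}$, summation cube by cube gives

$$\frac1n\sum_i g(X_i)\exp(-r_i^2/2h^2)/\hat f_{h,i}\le C,$$

where $C$ depends only on $d$. By Jensen's inequality, for any set $A$ with $P_n(A^c)=\pi_n$,

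$$-\frac1n\sum_{X_i\notin A}\log\hat f_{h,i}\le\frac{S_n}{2nh^2}-P_n(1_{A^c}\log g)+\pi_n\log(C/\pi_n). \tag{2.4}$$

Almost surely $\max_i|\hat f_{h,i}-f_h(X_i)|\to0$, uniformly for $h$ in compact subsets of $(0,\infty)$, since the translates of these kernels are uniformly bounded and equicontinuous.

For an integer $B$ and a rational $h\le1$, put $u=\min(f,B)$ and

$$A=\{f\ge1/B,\ f_h\ge e^{-1/B}u\},\qquad \pi=P(A^c).$$

Along a subsequence with $S_n/n\to0$, the strong law and (2.4) give

$$\limsup\hat L(\hat h)\le\limsup\hat L(h)\le\frac1B-\int_Af\log u-\int_{A^c}f\log g+\pi\log(C/\pi).$$

Let $h\to0$, so that $f_h\to f$ almost everywhere, and then let $B\to\infty$. We get

$$\limsup\hat L(\hat h)\le H:=-\int f\log f. \tag{2.5}$$

The moment assumption ensures that $-\infty\le H<\infty$.

As $\hat L(h)\ge\frac d2\log(2\pi h^2)$, the values $\hat h$ stay bounded. Suppose that they have a limit point $h_*>0$. Along the corresponding subsequence,

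$$\liminf\hat L(\hat h)\ge-\int f\log(f_{h_*}+\eta)$$

for every $\eta>0$. As $\eta\to0$ the right member increases to $-\int f\log f_{h_*}$. This exceeds $H$, because $f_{h_*}$ is a bounded density different from $f$. We have contradicted (2.5). □

*Proof of Theorem 1.* Put $p(x)=P(|X|>x)$.

*Sufficiency.* By the two lemmas it is enough to show that $S_n/n\to0$ in the appropriate sense. For (b) we then pass to almost surely convergent subsequences.

Choose $k_0$ with $p(2^{k_0})<1$. Eventually two observations lie in the ball of radius $2^{k_0}$. For $k\ge k_0$, the observations with $|X_i|\le2^k$ then have $r_i\le2^{k+1}$, and the open balls with centres $X_i$ and radii $r_i/2$ are disjoint. Comparison of volumes shows that these observations satisfy $\sum r_i^q\le C2^{kq}$, where $q=d+2$. By Hölder's inequality, any $N$ of them contribute at most

$$C4^kN^{1-2/q} \tag{2.6}$$

to $S_n$.

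The remaining observations have $r_i\le2|X_i|$. Hence

$$\limsup S_n/n\le4E(|X|^2;\,|X|>2^k)\quad\text{a.s.},$$

which settles the case of finite variance.

Suppose next that $x^2p(x)\to0$. For each $\varepsilon>0$ we have $\max|X_i|\le\varepsilon\sqrt n$ with probability tending to one. Apply (2.6) to the ball of radius $2^{k_0}$ and to the shells $2^{k-1}<|x|\le2^k$ with $2^{k-1}<\varepsilon\sqrt n$. In each of them $EN\le Cn4^{-k}$. The sum of the bounds has expectation at most $C\varepsilon^{4/q}n$, and so $S_n/n\to0$ in probability.

*Necessity.* Fix $a>0$. Let $q_n$ be the smallest $x\ge0$ with $p(x)\le1/n$, and put $y_n=\max(q_n,a\sqrt n)$. We claim that

$$np(2y_n)\to0\quad\text{implies}\quad y_n\le4a\sqrt n\ \text{ for large }n. \tag{2.7}$$

Indeed, for large $n$ we then have $q_{16n}\le2y_n$. Thus $\beta_n=y_n/(a\sqrt n)$ satisfies $\beta_{16n}\le\max(\beta_n/2,1)$. It follows that $\beta_{16^k}=1$ for large $k$, and (2.7) holds because $y_n$ is non-decreasing.

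Let $A_{n,i}$ be the event that $|X_i|>2y_n$ while the other $n-1$ observations have norm at most $y_n$. Then $P(A_{n,i})\ge e^{-1}p(2y_n)$. On this event $S_n\ge a^2n$, so that $\hat h^2\ge a^2/d$ by (2.2).

If $e_n\to0$ in probability, then $\hat h\to0$ in probability by (2.1). The events $A_{n,1},\ldots,A_{n,n}$ are disjoint, and hence $np(2y_n)\to0$. By (2.7), $np(8a\sqrt n)\to0$, which gives $x^2p(x)\to0$.

Suppose finally that $E|X|^2=\infty$. If $\sum p(2y_n)$ were finite, monotonicity would give $np(2y_n)\to0$. Then (2.7) would give $\sum p(8a\sqrt n)<\infty$, which is false. Thus $\sum P(A_{n,n})=\infty$. For $m<n$,

$$P(A_{m,m}\cap A_{n,n})\le p(2y_m)p(2y_n)\le e^2P(A_{m,m})P(A_{n,n}).$$

By the lemma of Kochen & Stone (1964), infinitely many $A_{n,n}$ occur with positive probability. The Hewitt-Savage law now shows that $\limsup S_n/n\ge a^2$ almost surely. As $a$ is arbitrary, $\limsup\hat h=\infty$. Along a subsequence $\sup_x\hat f_{\hat h}(x)\to0$, and there $e_n\to2$. □

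## 3. The chosen and the optimal degree of smoothing

From now on $d=1$. We assume that $f$ is three times continuously differentiable on the whole line, and that for all $k>0$ and all $0<\varepsilon<1$

$$E|X|^k<\infty,\qquad |f'|+|f''|+|f'''|\le C_\varepsilon f^{1-\varepsilon}. \tag{3.1}$$

The normal, lognormal and logistic densities satisfy (3.1), and the condition is preserved under finite mixing. It therefore covers both of Rudemo's test densities.

By Hölder's inequality $\int f^\gamma<\infty$ for $0<\gamma\le1$. Hence the constant $J$ in (1.1), with the integral taken over $\{f>0\}$, is finite and positive. The counterpart of $S_n$ for the true loss is

$$T_n=n\int\rho(x)^2f(x)\,dx,\qquad\rho(x)=\min_j|x-X_j|.$$

**Theorem 2.** *Under (3.1) we have $\log S_n=o_p(\log n)$ and $\log T_n=o_p(\log n)$, and*

$$\hat h=(1+o_p(1))\Big(\frac{2S_n}{nJ}\Big)^{1/6},\qquad h_{opt}=(1+o_p(1))\Big(\frac{2T_n}{nJ}\Big)^{1/6}. \tag{3.2}$$

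*Further, with $R_n=S_n/T_n$,*

$$D(\hat h)/D(h_{opt})=(1+o_p(1))\,\tfrac13\big(R_n^{2/3}+2R_n^{-1/3}\big), \tag{3.3}$$

$$\int(\hat f_{\hat h}-f)^2dx=(1+o_p(1))\,\tfrac14\hat h^4\int(f'')^2dx. \tag{3.4}$$

Thus $\hat h=n^{-1/6+o_p(1)}$, and the integrated squared error is $n^{-2/3+o_p(1)}$. The reason is that an isolated observation adds about $r_i^2/(2nh^2)$ to $\hat L(h)$. These contributions outweigh the usual variance term, which is roughly of order $1/(nh)$.

We write $U_n=O^*(u_n)$ if $U_n/u_n=O_p(n^\varepsilon)$ for every $\varepsilon>0$, uniformly over the stated ranges of $h$ and $x$.

By (3.1), $f^\varepsilon$ is Lipschitz continuous for each $0<\varepsilon<1$. It follows that $f$ is bounded, that

$$f_h\le C(f+h^4), \tag{3.5}$$

and that for fixed $\gamma>0$ and large $n$

$$\tfrac12\le f(x+y)/f(x)\le2\quad\text{if }f(x)\ge1/n,\ |y|\le n^{-\gamma}. \tag{3.6}$$

Put $\tau=n^{-3/4}$ and $A=\{f\ge\tau\}$. From the finiteness of $\int f^\gamma$ for all small $\gamma$ we obtain three bounds:

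- the Lebesgue measure $|A|$ is $O^*(1)$;
- $P(A^c)$, $P_n(f<2\tau)$ and $\int_{A^c}f|\log f|$ are $O^*(\tau)$;
- $\max_i|\log f(X_i)|=O_p(\log n)$.

**Lemma 3.** *The variables $S_n$, $T_n$, $1/S_n$ and $1/T_n$ are $O^*(1)$, while $\sum_{X_i\in A}r_i^2$ and $n\int_A\rho^2f$ are $O^*(n^{-1/4})$.*

*Proof.* Each gap between consecutive observations is used at most twice in $S_n$, so $S_n\le8\max X_i^2$. Thus $ES_n=O^*(1)$, and the same holds for $ET_n=nES_{n+1}/(n+1)$.

For the lower bounds take a small $\varepsilon>0$ and a point where $f=n^{2\varepsilon-1}$. Let $I$ be the interval of length $2n^{-\varepsilon}$ centred there. By (3.6), with probability tending to one, $I$ contains at most $5n^\varepsilon$ observations and its middle half contains at least one. The expected number of pairs in $I$ at distance less than $n^{-4\varepsilon}$ is $O(n^{-\varepsilon})$. Hence $S_n\ge n^{-8\varepsilon}$ with probability tending to one. Also $I$ contains an empty interval of length $n^{-2\varepsilon}/3$, which gives $T_n\ge cn^{-4\varepsilon}$.

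Finally let $x\in A$, and let $r$ be the distance from $x$ to the nearest of $n-1$ or $n$ observations. By (3.6), $P(r>u)\le e^{-(n-1)uf(x)}$ for $u\le n^{-1/5}$. Using the Cauchy-Schwarz inequality on the event $r>n^{-1/5}$, we get

$$Er^2\le C(nf(x))^{-2}+C(1+x^2)\exp(-cn^{1/20}).$$

Multiplication by $nf(x)$ and integration over $A$ give the bound $C|A|/(n\tau)+o(1/n)$ for both expectations. □

*Proof of Theorem 2.* Put $\hat D(h)=\hat L(h)+P_n\log f$, a function which is minimized by $\hat h$. Put also

$$\Lambda(z)=z-\log(1+z)\ge0,\qquad\zeta=\hat f_h/f-1,\qquad\zeta_i=\hat f_{h,i}/f(X_i)-1.$$

*Step 1. A decomposition for $1/n\le h\le1$.* We have

$$\hat D(h)=\frac1n\sum_{X_i\notin A}\log\frac{f(X_i)}{\hat f_{h,i}}+\frac1n\sum_{X_i\in A}\Lambda(\zeta_i)-\frac1n\sum_{X_i\in A}\zeta_i.$$

Since $\varphi_h(r_i)/n\le\hat f_{h,i}\le\varphi_h(r_i)$, we have $-\log\hat f_{h,i}=r_i^2/2h^2+O(\log n)$. By Lemma 3 the first term is therefore

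$$\frac{S_n+O^*(n^{-1/4})}{2nh^2}+O^*(\tau).$$

Hoeffding's decomposition for the kernel $1_A(x)\varphi_h(x-y)/f(x)$ gives

$$\frac1n\sum_{X_i\in A}\zeta_i=W(h)+Y(h)-\int_{A^c}(\hat f_h-f),$$

where $W$ is the degenerate part and $Y(h)=(P_n-P)[1_A(f_h/f-1)]$.

By Fourier inversion, $W(h)=(2\pi)^{-1}\int e^{-h^2\omega^2/2}w(\omega)\,d\omega$. Here $w(\omega)$ is the degenerate part of the $U$-statistic with kernel $1_A(x)e^{\mathrm i\omega(x-y)}/f(x)$, so that

$$E|w(\omega)|^2\le\frac{2|A|}{n(n-1)}.$$

As $e^{-h^2\omega^2/2}\le Ch^{-3/2}(1+|\omega|)^{-3/2}$, it follows that $W(h)=O^*(n^{-1}h^{-3/2})$.

By the heat equation, $Y(h)=\int_0^hs\,y(s)\,ds$ with $y(s)=(P_n-P)(1_Af_s''/f)$. Jensen's inequality, (3.1) and (3.5) show that on $A$

$$|f_s''|\le Cf_s^{1-\varepsilon}\le Cn^\varepsilon(f+s^4).$$

Hence $(Ey(s)^2)^{1/2}=O^*(m(s))$ for $s\le1$, where $m(s)=n^{-1/2}+s^4n^{-1/8}$. Thus

$$|Y(h)|\le h^{3/2}m(h)\int_0^1s^{-1/2}\frac{|y(s)|}{m(s)}\,ds=O^*(h^{3/2}m(h)).$$

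Put $\kappa=h^4+1/(nh^2)$. For $0\le a\le1$ we have $\kappa\ge h^{4a}(nh^2)^{a-1}$. The choices $a=1/3$, $1/12$ and $7/12$ show that $\tau$, $n^{-1}h^{-3/2}$ and $n^{-1/2}h^{3/2}$ are all at most $n^{-1/12}\kappa$. Collecting terms we get

$$\hat D(h)=\frac{S_n}{2nh^2}+\frac1n\sum_{X_i\in A}\Lambda(\zeta_i)+\int_{A^c}\hat f_h+O^*(n^{-1/12}\kappa). \tag{3.7}$$

For the true loss we use $\varphi_h(\rho)/n\le\hat f_h\le\varphi_h(\rho)$ and $\int_A\zeta f=-\int_{A^c}(\hat f_h-f)$, and find directly

$$D(h)=\frac{T_n}{2nh^2}+\int_A\Lambda(\zeta)f+\int_{A^c}\hat f_h+O^*(n^{-1/12}\kappa). \tag{3.8}$$

*Step 2. The range $n^{-1/5}\le h\le n^{-1/7}$.* By (3.6), an observation with $f(X_j)\ge2\tau$ is at distance at least $n^{-1/8}$ from $A^c$. Its kernel puts exponentially small mass there, and so $\int_{A^c}\hat f_h=O^*(\tau)$.

Taylor's formula, with (3.1) and (3.6), gives on $A$

$$f_h/f-1=\tfrac12h^2f''/f+O^*(h^3),\qquad f''/f=O^*(1).$$

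In particular $f_h\le2f$ on $A$ for large $n$. Also $nhf\ge n^{1/20}$ on $A$. Bernstein's inequality therefore gives

$$|\hat f_h-f_h|\le C\big(f\log n/(nh)\big)^{1/2}$$

at a given $(x,h)$, except with a probability smaller than any prescribed power of $1/n$.

By (3.6) and the moment condition, $A\subset[-n,n]$ for large $n$. Moreover $\hat f_h(x)-f_h(x)$ is Lipschitz in $(x,h)$ with constant $O(n^{2/5})$. A net of polynomial size thus makes the bound uniform, and on $A$

$$\zeta=\tfrac12h^2f''/f+O^*(h^3)+O^*((nhf)^{-1/2}). \tag{3.9}$$

The same expansion holds for $\zeta_i$ at $X_i$, since $|\hat f_{h,i}-\hat f_h(X_i)|\le1/(nh)$.

The right member of (3.9) tends uniformly to zero, so $\Lambda(\zeta)=(1+o_p(1))\zeta^2/2$, and likewise for $\zeta_i$. For $\nu=P$ and for $\nu=P_n$ we have

$$\int_A(f''/f)^2d\nu\to J\ \text{ in probability},\qquad\int_Af^{-1}d\nu=O^*(1).$$

By Minkowski's inequality, the second terms in (3.7) and (3.8) are both $(1+o_p(1))Jh^4/8+O^*(1/(nh))$. Together with Lemma 3 this gives, uniformly in the present range,

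$$\hat D(h)=(1+o_p(1))\Big(\frac{Jh^4}8+\frac{S_n}{2nh^2}\Big),\qquad D(h)=(1+o_p(1))\Big(\frac{Jh^4}8+\frac{T_n}{2nh^2}\Big). \tag{3.10}$$

In particular, the minima of $\hat D$ and $D$ over this range are $O^*(n^{-2/3})$.

*Step 3. Other values of $h$.* The following statements hold with probability tending to one.

By (2.2) and Lemma 3, $\hat h\ge1/n$. Differentiation of $D$ gives $h_{opt}^2\ge T_n/n$ in the same way, so $h_{opt}\ge1/n$.

For any fixed $\delta>0$ we have $\hat h\le\delta$ by Section 2. Also $h_{opt}\le\delta$, by Pinsker's inequality and (2.1), since $D(h_{opt})\to0$ in probability.

For $1/n\le h\le n^{-1/5}$, the first terms in (3.7) and (3.8) dominate the remainders, and the two middle terms are non-negative. Hence $\hat D(h)$ and $D(h)$ exceed $n^{-5/8}$ there.

For $n^{-1/7}\le h\le\delta$, take a compact interval $I$ on which $f>0$ and $f''\ne0$. We have $f_h-f=h^2f''/2+O(h^3)$. Integration by parts against the empirical distribution function gives $\sup|\hat f_h-f_h|=O_p(n^{-1/2}/h)=o_p(h^2)$. If $\delta$ is small, then $|\zeta|$ on $I$, and $|\zeta_i|$ for $X_i\in I$, lie between $ch^2$ and $Ch^2$. Thus (3.7) and (3.8) are at least $ch^4$, which again exceeds $n^{-5/8}$.

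Both minimizers therefore lie in the range of Step 2.

*Step 4. Conclusion.* With $h_S=(2S_n/nJ)^{1/6}$, the first bracket in (3.10) equals

$$\frac J8h_S^4\,(u^4+2u^{-2}),\qquad u=h/h_S.$$

It has its unique minimum at $u=1$, and by Lemma 3 the point $h_S$ lies in the range of Step 2 with probability tending to one. The second bracket is treated likewise. This proves (3.2) and (3.3).

By Plancherel's formula $\|\hat f_h-f_h\|_2$ decreases with $h$, and for $h=n^{-1/5}$ it is $O_p(n^{-2/5})=o_p(\hat h^2)$. Since $\|f_h-f\|_2\sim h^2\|f''\|_2/2$ as $h\to0$, we obtain (3.4). □

## 4. Limit distributions

Let $F$ be the distribution function. Suppose that $\{f>0\}$ is an interval, and that the functions

$$\ell_+(u)=u/f(F^{-1}(1-u)),\qquad\ell_-(u)=u/f(F^{-1}(u)) \tag{4.1}$$

are slowly varying as $u\to0$. This is a condition of von Mises type for attraction of the extremes to the Gumbel law. Put

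$$a_n=\ell_+(1/n),\qquad b_n=\ell_-(1/n),\qquad c_n^2=a_n^2+b_n^2.$$

Let $\Gamma_k=\xi_1+\cdots+\xi_k$, where the $\xi_k$ are independent standard exponential variables, and put $G_k=\log(\Gamma_{k+1}/\Gamma_k)$. As is well known, the $G_k$ are independent and exponential with rates $k$, and $(G_1,\ldots,G_k)$ is independent of $(\Gamma_j)_{j>k}$. Define

$$S=G_1^2+\sum_{k\ge2}\min(G_{k-1},G_k)^2,\qquad T=\int_0^\infty\min_k\log^2(y/\Gamma_k)\,dy,$$

and let $(S',T')$ be an independent copy of $(S,T)$.

**Theorem 3.** *Assume (3.1) and the conditions just stated, and suppose that $a_n^2/c_n^2\to\theta$. Then, in distribution,*

$$\frac{nJ}{2c_n^2}\big(\hat h^6,h_{opt}^6\big)\to\theta(S,T)+(1-\theta)(S',T'). \tag{4.2}$$

*Here $ES=ET=\pi^2/4$ and $\operatorname{Cov}(S,T)<-1$, so the two coordinates of the limit are negatively correlated. The ratio $D(\hat h)/D(h_{opt})$ converges in distribution to a random variable which is unbounded and almost surely greater than one.*

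*Proof. Convergence.* Let $(\xi_k')$ be an independent copy of $(\xi_k)$, and put $m=\lfloor n/2\rfloor$. The $n+1$ spacings of the variables $1-F(X_i)$ may be represented as

$$(\xi_1,\ldots,\xi_{m+1},\xi'_{n-m},\ldots,\xi_1')/\Sigma_n,$$

where $\Sigma_n$ is the sum of the entries. Almost surely $\Sigma_n/n\to1$.

With $x_n(y)=F^{-1}(1-y/\Sigma_n)$, the $k$th largest observation is $x_n(\Gamma_k)$ for $k\le m+1$. For $y<y'$,

$$\frac{x_n(y)-x_n(y')}{a_n}=\int_y^{y'}\frac{\ell_+(v/\Sigma_n)}{\ell_+(1/n)}\,\frac{dv}v\to\log(y'/y).$$

By Potter's inequality (Bingham, Goldie & Teugels, 1987, Th. 1.5.6), the ratio under the integral is at most $C(v^{1/4}+v^{-1/4})$ for $v\le3\Sigma_n/4$ and large $n$.

Hence the $k$th gap from the top, divided by $a_n$, tends to $G_k$. For $k\le m$ it is at most $Kk^{-3/4}\log(k+1)$, where $K$ is a finite random variable.

This gap contributes $(n/\Sigma_n)\int_{\Gamma_k}^{\Gamma_{k+1}}\rho(x_n(y))^2dy$ to $T_n$, which for large $n$ is at most $2\xi_{k+1}$ times the squared gap. For $y<\Gamma_1$, the ratio $\rho(x_n(y))/a_n$ is bounded by a random multiple of $y^{-1/4}$.

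By dominated convergence, the upper half of the sample contributes $a_n^2((S,T)+o(1))$ to $(S_n,T_n)$. In the same way the lower half contributes $b_n^2((S',T')+o(1))$. Now (4.2) follows from (3.2).

*Moments.* Integrating over each gap we get $T=\sum_{k\ge0}t_k$, where

$$t_0=2\Gamma_1,\qquad t_k=2\Gamma_{k+1}\big(1-e^{-G_k}-G_ke^{-G_k/2}\big),\quad k\geq 1.$$

Since $S\le2\sum G_k^2$ and $t_k\le\Gamma_{k+1}G_k^3$, both $S$ and $T$ have finite variance. For $s>0$,

$$\int_0^\infty(1-e^{-g}-ge^{-g/2})e^{-sg}\,dg=\frac1{4s(s+\frac12)^2(s+1)}. \tag{4.3}$$

Thus $Et_k=2/(2k+1)^2$. The $k$th term of $S$ has mean $2/(2k-1)^2$, and so $ES=ET=\pi^2/4$.

Let $E^{(k)}$ denote expectation under the law with density $t_k/Et_k$. Then

$$\operatorname{Cov}(S,T)=\sum_{k\ge0}Et_k\,(E^{(k)}S-ES).$$

Under this law the $G_j$ remain independent. They have rate $j$ for $j<k$ and rate $j+1$ for $j>k$. By (4.3), $G_k$ is a sum of four independent exponential variables with rates $k$, $k+\frac12$, $k+\frac12$ and $k+1$. There are three cases.

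- For $k=0$, direct summation gives $E^{(0)}S-ES=-31/18$.
- For $k=1$ we have $E^{(1)}G_1^2=61/6$ and $E^{(1)}G_2^2=2/9$. Hence only the first term of $S$ increases in mean, and $E^{(1)}S-ES\le49/6$.
- For $k\ge2$, only the terms numbered $k$ and $k+1$ can increase in mean. They are bounded by $G_{k-1}^2$ and $G_{k+1}^2$, so $E^{(k)}S-ES\le2+1/8$.

As $\sum_{k\ge2}Et_k<1/4$, we obtain

$$\operatorname{Cov}(S,T)\le-\frac{31}9+\frac{49}{27}+\frac{17}{32}<-1.$$

*The loss ratio.* By (3.3) the limit is $(R^{2/3}+2R^{-1/3})/3$, where $R$ is the ratio of the two coordinates in (4.2). It exceeds one unless $R=1$.

By symmetry we may assume that $\theta>0$. Condition on $(\Gamma_j)_{j\ge2}$ and on $(S',T')$. Up to additive constants,

$$S=G_1^2+\min(G_1,G_2)^2,\qquad T=-2\Gamma_2G_1e^{-G_1/2}.$$

The difference $S-T$ is a non-constant analytic function of $G_1$ on each side of $G_2$, and $G_1$ is exponential. Hence $P(R=1)=0$. Finally $R\to\infty$ as $G_1\to\infty$, so the limit is unbounded. □

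## 5. Normal and lognormal distributions

*Example 1. The normal distribution.* If the variance is $\sigma^2$, then $J=2/\sigma^4$ and $a_n^2=b_n^2\sim\sigma^2/(2\log n)$. Theorem 3 gives

$$(2n\log n)^{1/6}\,\hat h/\sigma\to(S+S')^{1/6}$$

in distribution. By (3.4), the integrated squared error is of exact order $(n\log n)^{-2/3}$ in probability. The same kernel with $h$ of order $n^{-1/5}$ attains $n^{-4/5}$.

*Example 2. The lognormal distribution.* Let $\log X$ be normal with mean $\log\mu$ and variance $\sigma^2$, and let $z_n$ be the upper $1/n$ quantile of the standard normal distribution. The functions (4.1) are slowly varying, and

$$a_n\sim\mu\sigma e^{\sigma z_n}/z_n,\qquad b_n/a_n\to0,\qquad J=\mu^{-4}e^{8\sigma^2}(2\sigma^{-4}+25\sigma^{-2}+36).$$

The proof of Theorem 3 shows that, jointly in distribution,

$$\Big(\frac\Delta{a_n},\ \frac{nJ\hat h^6}{2a_n^2},\ \frac{nJh_{opt}^6}{2a_n^2}\Big)\to(G_1,S,T).$$

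This is the asymptotic form of the three last columns in Rudemo's Table 1. The term $G_1^2$, which corresponds to $\Delta^2$, accounts for the fraction $8/\pi^2\approx0.81$ of $ES$.

By (3.4), the integrated squared error is of exact order $(a_n^2/n)^{2/3}$ in probability, and $a_n\to\infty$. A histogram with interval length of order $n^{-1/3}$ has mean integrated squared error $O(n^{-2/3})$, see Scott (1979). The ratio of the error of the cross-validated kernel estimator to that of the histogram therefore tends to infinity in probability.

The approach to these limits is slow. For Rudemo's values $\mu=50$, $\sigma=0.3$ and $n=200$ we get $2/(nJ)\approx54$. His four samples with $\hat h>7$ have $\Delta=25$, $27$, $28$ and $40$. Replacing $S_n$ by its lower bound $\Delta^2$ in (1.1) gives $5.7$, $5.8$, $5.9$ and $6.7$, while the reported values are $7.56$, $7.14$, $7.73$ and $9.15$. At this sample size the formula thus gives only a rough guide.

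## 6. Discussion and related topics

The two kinds of cross-validation compared by Rudemo fail for different reasons. The quadratic version is asymptotically optimal for every bounded density, whatever its tails (Stone, 1984), but it can be inconsistent when the density has infinite peaks (Devroye, 1989). By Theorem 1, no peak can make the Kullback-Leibler version with a normal kernel inconsistent. Only the tails can do so, and for strong consistency the boundary is exactly the second moment.

For the quadratic risk, the negative correlation between the chosen and the optimal $h$ appears in fluctuations which vanish relative to $h$ (Hall & Marron, 1987). Under the conditions of Theorem 3 it appears in the leading term. Our proof concerns the sixth powers in the limit law. We have not determined the sign of the correlation between their sixth roots.

Theorems 2 and 3 are confined to the line. In higher dimensions the ordinary variance term, roughly of order $1/(nh^d)$, is no longer small compared with $1/(nh^2)$, and a different result should be expected.

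Finally, the exponent $1/6$ holds for $h_{opt}$ as well as for $\hat h$. It therefore arises from combining the logarithmic loss with the normal kernel, while cross-validation adds the random factor in (3.3). This supports the remedies of Marron (1985), who restricts the criterion to a central interval, and of Hall (1987), who uses kernels with heavier tails.
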